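# When does adaptive basket liquidation separate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Schöneborn (2016) showed that under power-law price impact and an infinite horizon, utility maximizers all unwind a basket through the same sequence of portfolios. We determine when this happens without the power law. We consider two or more Bachelier assets, absolute risk aversion bounded away from zero and infinity, and smooth, strictly convex, superlinear trading costs subject to mild non-degeneracy conditions. An investor follows a deterministic route from every portfolio if and only if her risk aversion is constant, or the cost is homogeneous, or the cost depends only on the variance of the trade. Mean-variance routes do not reveal this: we construct markets in which they all coincide, yet every investor with non-constant risk aversion has portfolios from which her route is random. For such an investor, we also show that the problem reduces to a single-asset problem exactly when the level sets of the mean-variance value function are dilates of one another. This class is strictly larger, and it contains markets whose impact crosses over from linear to square-root.

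Keywords: basket liquidation, separation theorem, non-linear price impact, expected utility, homotheticity

JEL codes: C61, G11, G12

## 1 Introduction

A trader who unwinds a basket chooses a *route*, meaning the sequence of portfolios that she will hold, and a speed along that route. If the route can be fixed before trading begins, only one number has to respond to prices. The separation theorem of Schöneborn (2016) says that this is optimal when the temporary impact cost is homogeneous. Observed impact is not homogeneous, however. Bucci, Benzaquen, Lillo, and Bouchaud (2019) document a crossover from a linear regime to a square-root regime. We therefore ask for which pairs of a market and an investor a fixed route is optimal.

Under the assumptions of Sections 2 and 3, there are exactly three cases (Theorem 5.1). The investor has constant absolute risk aversion (CARA), or the cost is homogeneous, or the cost is a function of the variance of the traded basket. Consequently, if one non-CARA investor follows fixed routes, then all investors do, and their routes agree.

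The computational benefit of separation is that the value function depends on the portfolio through a single number. We classify the markets with this property as well (Theorem 5.2). They form a larger class, in which the optimal route can be random and yet be computed from a single-asset problem. We give an explicit example with cross-asset impact and a linear to square-root crossover. We also show that agreement of all mean-variance investors on the route does not imply separation (Theorem 4.2).

Our model is that of Schöneborn (2016), with homogeneity removed and with more smoothness required of the cost. We first show that the value function solves the Hamilton-Jacobi-Bellman (HJB) equation classically away from the empty portfolio. A fixed route turns this equation into an overdetermined system. Its compatibility condition ties the curl of the marginal trading cost to the wealth sensitivity of the investor's indirect risk aversion. We analyse this condition at large wealth, and then propagate the result by dilations.

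The market model goes back to Almgren and Chriss (2001) and Almgren (2003). Adaptive liquidation of one asset under linear impact is studied by Almgren and Lorenz (2007), Schied and Schöneborn (2009), and Min, Moallemi, and Maglaras (2022). For baskets with general convex costs and a finite horizon, Schied, Schöneborn, and Tehranchi (2010) prove that CARA investors trade deterministically. Lazgham (2015a, 2015b) treats bounded risk aversion in that setting and characterizes the value function as a viscosity solution. The closest predecessor of our question is the discussion following Theorem 5.2 of Schöneborn (2016). It argues that homogeneity is necessary by comparing levels of risk aversion for uncorrelated assets with separate power laws. For general costs, we find that this conclusion has exactly one exceptional family, and that a comparison of constant risk aversions cannot establish it.

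In frictionless portfolio choice, converses to separation theorems are classical. Cass and Stiglitz (1970) characterize the preferences that separate in all markets, and Ross (1978) the return distributions that separate for all risk-averse preferences. Schachermayer, Sîrbu, and Taflin (2009) treat both questions in continuous time. These works suggest the form of our question. Here it can be answered for each individual pair of a market and an investor.

Section 2 describes the market and Section 3 the control problem. Section 4 concerns mean-variance investors. The two classifications are stated in Section 5, and Appendix A contains the proofs.

## 2 Market model

There are $n$ risky assets. Their unaffected prices move as $\sigma B_t$, where $B$ is an $n$-dimensional Brownian motion on Wiener space with its augmented filtration. The covariance matrix $\Sigma=\sigma\sigma^\top$ is positive definite, and we put
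$$q(x):=\tfrac12x^\top\Sigma x .$$
An investor starts with portfolio $x$ and wealth $m$, and sells at a progressively measurable rate $\xi$. Her portfolio and wealth are
$$X_t=x-\int_0^t\xi_s\,ds,\qquad M_t=m+\int_0^tX_s^\top\sigma\,dB_s-\int_0^tf(\xi_s)\,ds. \tag{1}$$
Symmetric linear permanent impact contributes a constant to the final proceeds, which we include in $m$.

The temporary impact cost $f$ satisfies the following conditions throughout.

- **(F1)** $f$ is $C^1$ on $\mathbb R^n$, vanishes at $0$, is positive elsewhere, and $f(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$.
- **(F2)** On $\mathbb R^n\setminus\{0\}$, $f$ is $C^\infty$ with positive definite Hessian.
- **(F3)** There is a constant $C$ with $|\xi|\,|D^2f(\xi)\xi|\le C\,\xi^\top D^2f(\xi)\xi$ for $0<|\xi|\le1$.

We call $f$ *homogeneous* if, for some $\alpha>0$,
$$f(s\xi)=s^{\alpha+1}f(\xi)\qquad\text{for all }s\ge0. \tag{2}$$
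We call $f$ *variance-based* if, for some function $\phi$,
$$f(\xi)=\phi(\xi^\top\Sigma\xi). \tag{3}$$
The quadratic case of (3) is the benchmark specification of Gârleanu and Pedersen (2013).

Given (F1) and (F2), condition (F3) holds for homogeneous costs, for functions of a positive definite quadratic form, and for costs that are $C^2$ near the origin with positive definite Hessian there. It is also preserved under sums.

We write $H(p):=\sup_\xi\,(p\cdot\xi-f(\xi))$ for the convex conjugate. It satisfies (F1) and (F2), and $\nabla H$ is the inverse of $\nabla f$.

## 3 The investor's liquidation problem

The utility function $u$ is $C^2$ with $u'>0$. Its absolute risk aversion satisfies
$$0<A_{\min}\le A(M):=-\frac{u''(M)}{u'(M)}\le A_{\max}<\infty .$$
We normalize $u(\infty)=0$. A strategy is *admissible* if $\mathbb E\int_0^\infty(f(\xi_t)+q(X_t))\,dt<\infty$. Then $X_t\to0$ and $M_t$ converges almost surely. Schöneborn (2016) also requires bounded positions and a rate of decay, which we do not impose. The value function is
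$$v(x,m):=\sup_{\xi\text{ admissible}}\mathbb E[u(M_\infty)]. \tag{4}$$
Where the derivatives exist, we define the marginal liquidation cost, the indirect risk aversion and the feedback control by
$$p:=-\frac{v_x}{v_M},\qquad R:=-\frac{v_{MM}}{v_M},\qquad a:=\nabla H(p). \tag{5}$$

**Theorem 3.1.** *The function $v$ is finite and concave, and $v(0,\cdot)=u$. On $\{x\ne0\}$, the derivatives $v_x$, $v_M$ and $v_{MM}$ exist and are locally Lipschitz, $v_M>0$, and*
$$H(p)=R\,q,\qquad A_{\min}\le R\le A_{\max}. \tag{6}$$
*The unique optimal strategy is $\xi_t=a(X_t,M_t)$ until $X$ reaches zero, and $\xi_t=0$ afterwards.*

By (6), the optimal rate does not vanish while $X_t\neq0$. Parametrizing the optimal portfolio path by arc length therefore gives a $C^1$ curve, which we call the *route*. The route is *deterministic* if it almost surely equals one fixed curve. The speed along a deterministic route may still be random.

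## 4 Mean-variance investors and their routes

For a constant $A>0$, let
$$\bar v_A(x):=\inf_{\xi\text{ deterministic}}\int_0^\infty\big(f(\xi_t)+A\,q(X_t)\big)\,dt. \tag{7}$$
Put $\bar v:=\bar v_1$ and $\bar a:=\nabla H(\nabla\bar v)$. The following is the infinite-horizon form of the result of Schied, Schöneborn, and Tehranchi (2010).

**Proposition 4.1.** *The function $\bar v$ is convex. Away from zero it is positive, has a locally Lipschitz gradient, and satisfies $H(\nabla\bar v)=q$. Moreover,*
$$\bar v_A(x)=A^{-1/2}\,\bar v(\sqrt A\,x). \tag{8}$$
*The feedback $\bar a(\sqrt A\,x)$ is optimal both in (7) and for the utility $-e^{-AM}$.*

Thus all mean-variance investors share their routes exactly when the direction of $\bar a$ is constant on rays from the origin. This holds under (2) and under (3). It also holds in a family of markets that depends on a free function.

**Theorem 4.2.** *Let $n\ge2$ and $\Sigma=I$, and split $x=(y,z)$ into two non-empty groups of assets. Let $\Psi\ge0$ be smooth, not identically zero, and compactly supported in $(0,\infty)$. For all sufficiently small $\varepsilon>0$,*
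$$V(y,z)=\frac{|y|^2}{2}+\frac{|z|^2}{4}+\varepsilon\int_0^1\frac{\Psi(s^2|y|^2+s^4|z|^2)}{s^2\sqrt{1-s^2}}\,ds \tag{9}$$
*is the mean-variance value function $\bar v$ of a cost $f$ satisfying (F1)–(F3). This cost is neither homogeneous nor variance-based. Nevertheless, every mean-variance or CARA investor liquidates $(y,z)$ along the curve $\{(sy,s^2z):0<s\le1\}$.*

These curves are the routes of the linear-impact market $\varepsilon=0$. Mean-variance routes cannot distinguish that market from its perturbations. We show next that any non-CARA investor distinguishes them.

## 5 Separation for utility-maximizing investors

**Theorem 5.1.** *Let $n\ge2$, and fix $f$ and $u$ as in Sections 2 and 3. The following are equivalent.*

1. *For every $x\ne0$, there is an initial wealth for which the route from $x$ is deterministic.*
2. *For every $x\neq0$, the direction of $a(x,M)$ is independent of $M$.*
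3. *The utility is CARA, or $f$ is homogeneous, or $f$ is variance-based.*

*If $f$ is homogeneous or variance-based, every investor follows the mean-variance route. If statement 3 fails, there is a non-empty open set of portfolios from which the route is random for every initial wealth.*

The sufficiency of homogeneity is Schöneborn's theorem. The substance of Theorem 5.1 is necessity. It requires no monotonicity of the risk aversion, and it applies however little the risk aversion varies. For example, with $\Lambda_1,\Lambda_2$ symmetric positive definite, the cost
$$f(\xi)=\xi^\top\Lambda_1\xi+(\xi^\top\Lambda_2\xi)^{3/4}$$
gives a non-CARA investor deterministic routes only if both matrices are multiples of $\Sigma$.

The intuition is as follows. On a fixed route, the marginal cost $\nabla f(\xi)$ is confined to the curve obtained by varying the speed. A non-CARA investor's speed diffuses with her wealth. If the curve is bent, these fluctuations create an Itô drift transverse to it, which gives her a reason to change direction. CARA investors have deterministic speeds and are not exposed to this effect.

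Schöneborn (2016, Theorem 5.3) also proves, for homogeneous costs, that $v$ depends on $x$ only through $\bar v(x)$. This property turns out to be weaker than separation. By a *gauge* we mean a convex, positively $1$-homogeneous function that is positive and has a locally Lipschitz gradient away from zero.

**Theorem 5.2.** *Let $n\ge2$, and suppose that $u$ is not CARA. The following are equivalent.*

1. *The ranking of portfolios by $v(\cdot,M)$ is independent of $M$.*
2. *$\bar v=\psi(N)$ for a gauge $N$ and an increasing function $\psi$.*
3. *There are a gauge $N$ and a function $H_1$ such that*
$$H(\lambda\nabla N(x))=H_1(\lambda)\,\frac{x^\top\Sigma x}{N(x)^2}\qquad(\lambda\ge0,\ x\ne0). \tag{10}$$

*Under statement 2 or 3, every utility function of Section 3 satisfies*
$$v(x,M)=v^1(N(x),M),\qquad a(x,M)=\bar a\big(\sqrt{R(x,M)}\;x\big). \tag{11}$$
*Here $v^1$ is the value function for one asset with unit volatility and conjugate cost $H_1(|\lambda|)$.*

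The second formula in (11) says that the investor always trades like the mean-variance investor with her current indirect risk aversion. If different mean-variance investors choose different directions, she switches between these directions as her wealth moves. Together with Theorem 5.1, this formula splits separation into two deterministic conditions.

**Corollary 5.3.** *For $n\geq2$, a non-CARA investor has deterministic routes from all portfolios if and only if both of the following hold: $\bar v$ is a function of a gauge, and all mean-variance investors share their routes.*

Theorem 4.2 gives markets that satisfy only the second condition. The next result gives markets that satisfy only the first.

**Proposition 5.4.** *Let $\Lambda$ be symmetric positive definite, and suppose that the largest eigenvalue of $\Lambda^{-1}\Sigma$ is at most $169$ times the smallest. Let $S$ be the symmetric positive definite solution of $S\Sigma S=\frac14\Lambda^{-1}$. For any $\varepsilon>0$, let $f$ be the conjugate of*
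$$H(p)=\tfrac14\,p^\top\Lambda^{-1}p\,\Big(1+\varepsilon\sqrt{p^\top Sp}\Big). \tag{12}$$
*Then (F1)–(F3) hold, and (10) holds with $N(x)=\sqrt{x^\top S^{-1}x}$ and $H_1(\lambda)=\lambda^2(1+\varepsilon\lambda)$. The cost is not homogeneous, and it is variance-based only if $\Lambda$ is a multiple of $\Sigma$.*

This cost is asymptotic to $\xi^\top\Lambda\xi$ at low trading rates and has order $|\xi|^{3/2}$ at high rates. Impact therefore crosses over from linear to square-root. Unless $\Lambda$ is a multiple of $\Sigma$, every non-CARA investor has random routes from some portfolios. Her strategy is nevertheless obtained from one PDE in two variables, whatever the number of assets.

Our results do not cover a finite horizon, unbounded risk aversion, or the kink in $f$ caused by a bid-ask spread. Condition (F3) is used only for necessity in Theorem 5.1, and we do not know whether it can be removed there.

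## A Proofs

The appendix has four parts. We first prove Theorem 3.1, and then the results on mean-variance investors. The third part establishes a rigidity property of the HJB equation. Both classifications are deduced from it in the last part.

Replacing $X$ by $\sigma^\top X$, we assume $\sigma=\Sigma=I$, except in the proof of Proposition 5.4. Variance-based costs are then the rotation-invariant ones. Constants $c,C>0$ may change from line to line.

### A.1 Regularity of the value function and verification

Put
$$L^\xi w:=q\,w_{MM}-f(\xi)\,w_M-\xi\cdot w_x .$$
We use three elementary facts.

- For every $\varepsilon>0$ we have $|\xi|\le\varepsilon+C_\varepsilon f(\xi)$. A path with finite $\int(f(\xi)+q(X))\,dt$ therefore has a limit at any finite endpoint, and tends to zero on an infinite time interval.
- We have $A_{\min}|u|\le u'\le A_{\max}|u|$, and hence $|u(M+k)|\le e^{A_{\max}|k|}|u(M)|$.
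- If $\xi$ is bounded on $[0,t]$, each exponential moment of $\sup_{s\le t}|M_s-m|$ is bounded in terms of $t$, $|x|$ and the bound on $\xi$.

**Lemma A.1.** *The function $v$ is finite and concave, and $v\le u=v(0,\cdot)$. Each $v(x,\cdot)$ has a locally Lipschitz derivative, and*
$$A_{\min}v_M\le -v_{MM}\le A_{\max}v_M\ \text{ a.e.},\qquad A_{\min}|v|\le v_M\le A_{\max}|v|. \tag{13}$$
*For $x$ in a bounded set, $|v|\le C|u|$ and $|v_x|\le Cv_M$ a.e., uniformly in $M$.*

*Proof.* Jensen's inequality gives $v\le u$, with equality at $x=0$. Liquidation at a constant rate over $[0,1]$ gives $|v|\le C|u|$. The proceeds $\Pi^\xi:=M_\infty-m$ are pathwise concave in $(x,\xi)$, so $v$ is concave. Concavity and the two-sided bounds give $|v_x|\le C|u|$.

Write $u(M)=U(e^{-A_0M})$ for a constant $A_0>0$. Then $U$ is decreasing, and $U''$ has the sign of $A_0-A(M)$. With $y=e^{-A_0M}$, we have $v=\sup_\xi\mathbb E\,U(ye^{-A_0\Pi^\xi})$.

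For $A_0=A_{\max}$, this is a supremum of convex functions of $y$. Hence $v_{MM}+A_{\max}v_M\ge0$ in distributions.

For $A_0=A_{\min}$, take $y_1,y_2>0$ and strategies $\xi^1,\xi^2$ from $x$, and put $\xi=(y_1\xi^1+y_2\xi^2)/(y_1+y_2)$. Concavity of $\Pi$ and convexity of the exponential give
$$(y_1+y_2)\,e^{-A_0\Pi^\xi}\le y_1e^{-A_0\Pi^{\xi^1}}+y_2e^{-A_0\Pi^{\xi^2}}.$$
Since $U$ is decreasing and concave, $v$ is midpoint concave in $y$, and so concave. Hence $v_{MM}+A_{\min}v_M\le0$.

This proves the first part of (13). Integration over $[M,\infty)$ gives the second. Finally, $|u|\le|v|\le v_M/A_{\min}$ gives the stated bound on $v_x$. $\square$

**Lemma A.2.** *Let $\xi$ be admissible, and let $\tau$ be a bounded stopping time up to which $(X,M)$ is bounded. Then*
$$\mathbb E\,u(M_\infty)\le\mathbb E\,v(X_\tau,M_\tau)\le v(x,m).$$
*The second inequality also holds for $\tau=t$ and any control that is bounded on $[0,t]$.*

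*Proof.* Given $\mathcal F_\tau$, the continuation of $\xi$ is almost surely an admissible strategy driven by $B_{\tau+\cdot}-B_\tau$. This standard conditioning (see Claisse, Talay, and Tan (2016)) gives the first inequality.

For the second, triangulate a cube containing the range of $(X_\tau,M_\tau)$ so finely that the piecewise affine interpolant of $v$ is at least $v-\varepsilon$. Choose an $\varepsilon$-optimal strategy at each vertex. After $\tau$, use their combination with the barycentric weights of $(X_\tau,M_\tau)$, driven by $B_{\tau+\cdot}-B_\tau$. This strategy is admissible. By concavity, its conditional expected utility is at least $v(X_\tau,M_\tau)-2\varepsilon$.

The last assertion follows by stopping $M$ and using dominated convergence. $\square$

**Lemma A.3.** *Let $x_0\ne0$ and $\delta=|x_0|/4$. There are $t_0>0$ and a compact set $\mathcal K\subset\mathbb R^n\setminus\{0\}$ such that, for $|x-x_0|\le\delta$, $m\in\mathbb R$ and $t\le t_0$,*
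$$v(x,m)=\sup_{\xi\ \mathcal K\text{-valued}}\mathbb E\,v(X_t,M_t). \tag{14}$$

*Proof.* By Alexandrov's theorem, $v$ has a second-order expansion almost everywhere. At such points, Lemma A.2 with constant controls and $t\to0$ gives $L^\xi v\le0$ for all $\xi$. On $\{|x-x_0|<3\delta\}$, Lemma A.1 also gives
$$L^\xi v\le v_M\big(-A_{\min}\delta^2/2-f(\xi)+C|\xi|\big)\quad\text{a.e.}$$
We can therefore choose a compact annulus $\mathcal K$, not containing zero, such that
$$L^\xi v\le-c\,v_M\,g(\xi)\quad\text{a.e.},\qquad g(\xi):=(1+|\xi|+f(\xi))\mathbf 1_{\{\xi\notin\mathcal K\}}. \tag{15}$$
Choose $t_0$ with $t_0\max_{\mathcal K}|\xi|\le\delta/2$.

Let $\xi^k$ be a maximizing sequence for $(x,m)$, with states $Z^k=(X^k,M^k)$. Fix $\ell\ge2$. Let $\tau_k$ be the minimum of $t$ and the first time at which $|X^k-x|=\delta$ or $|M^k-m|=\ell$.

Mollification at scale $\varepsilon$ preserves (15) on compact sets up to an error $O(\varepsilon)$. The error is independent of $\xi$, since it comes only from the term $qv_{MM}$, and $v_{MM}$ is locally bounded. Apply Itô's formula to the mollified function, let $\varepsilon\to0$, and use Lemma A.2. This gives
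$$c_\ell\,\mathbb E\int_0^{\tau_k}g(\xi^k_s)\,ds\le v(x,m)-\mathbb E\,v(Z^k_{\tau_k})\le v(x,m)-\mathbb E\,u(M^k_\infty)\longrightarrow0 .$$

Replace $\xi^k$ by a fixed element of $\mathcal K$ whenever $\xi^k\notin\mathcal K$, and call the resulting state $\tilde Z^k=(\tilde X^k,\tilde M^k)$. The changes in the rate and in its cost are at most $Cg(\xi^k)$. Hence $\sup_{s\le\tau_k}|X^k_s-\tilde X^k_s|\to0$ in $L^1$, and boundedly. By Doob's inequality, $Z^k_{\tau_k}-\tilde Z^k_{\tau_k}\to0$ in probability.

The running maxima of $|\tilde M^k-m|$ have exponential moments bounded uniformly in $k$ and $\ell$. Thus $\mathbb E\,v(\tilde Z^k_{\tau_k})\to v(x,m)$. Since $|\tilde X^k-x|\le\delta/2$, we also get $\limsup_k\mathbb P(\tau_k<t)\le C/\ell$. The Cauchy-Schwarz inequality now yields
$$\liminf_k\mathbb E\,v(\tilde Z_t^k)\ge v(x,m)-C\ell^{-1/2}.$$
Let $\ell\to\infty$. The opposite inequality in (14) is Lemma A.2. $\square$

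**Proposition A.4.** *The regularity assertions of Theorem 3.1 and equation (6) hold. For $x$ in a compact subset of $\mathbb R^n\setminus\{0\}$ and $M\in\mathbb R$, the functions $p$ and $R$ are bounded and uniformly Lipschitz.*

*Proof.* We estimate second differences by shifting controls, a standard device (see Fleming and Soner (2006)). Let $\xi$ be $\mathcal K$-valued, and let $(y,k)$ have small norm $\eta$. Starting from $(x\pm y,m\pm k)$, the control $\xi\pm y/t_0$ reaches $(X_{t_0},M_{t_0}+\Delta_\pm)$, where
$$\Delta_\pm=\pm k\pm\int_0^{t_0}(1-s/t_0)\,y\cdot dB_s-\int_0^{t_0}\big(f(\xi_s\pm y/t_0)-f(\xi_s)\big)\,ds .$$
Since $f$ is smooth near $\mathcal K$, we have $|\Delta_++\Delta_-|\le C\eta^2$. Also $|\Delta_\pm|\le C\eta(1+|\Gamma|)$ for a fixed Gaussian vector $\Gamma$. Lemma A.2, Taylor's formula in $M$ and (13) give
$$v(x+y,m+k)+v(x-y,m-k)\ge2\,\mathbb E\,v(X_{t_0},M_{t_0})-C|u(m)|\eta^2 .$$
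Take the supremum over $\xi$ and use (14). Together with concavity, this shows that $v$ is $C^1$, with $|D^2v|\le C|u|\le Cv_M$ in distributions. Hence $p$ is bounded and Lipschitz, uniformly in $M$.

Fix $x\neq0$ and a point $m$ at which $v_M(x,\cdot)$ is differentiable. Then
$$v(x+y,m+k)=v+v_x\cdot y+v_Mk+\tfrac12v_{MM}k^2+o(k^2)+O(|y|^2+|y||k|),$$
and the remainder grows at most exponentially in $k$. So, uniformly over controls with a common bound,
$$\mathbb E\,v(X_t,M_t)-v(x,m)=\mathbb E\int_0^tL^{\xi_s}v(x,m)\,ds+o(t).$$
By (14) and Lemma A.2, $\sup_\xi L^\xi v(x,m)=0$. Equivalently, $v_{MM}=-v_MH(p)/q$ at $(x,m)$.

This holds for almost every $m$. Since $v_M(x,\cdot)$ is locally Lipschitz and the right-hand side is continuous, it holds for every $m$. The remaining assertions follow. $\square$

**Lemma A.5.** *Let $w$ be continuous, with $w\le u=w(0,\cdot)$. On $\{x\ne0\}$, suppose that $w_x,w_M,w_{MM}$ are locally Lipschitz, and that*
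$$w_x\ne0,\qquad w_M\ge A_{\min}|w|,\qquad \sup_\xi L^\xi w=0 .$$
*Then the feedback $\nabla H(-w_x/w_M)$, stopped when $X=0$, is admissible and gives $\mathbb E\,u(M_\infty)\ge w(x,m)$.*

*Proof.* The feedback is locally Lipschitz. The state equation therefore has a unique solution up to the time $\zeta$ at which it has left every compact subset of $\{x\ne0\}$. Let $\tau_k\uparrow\zeta$ be exit times from an exhausting sequence of such sets, capped at $k$.

Before $\zeta$ we have $dw=w_MX\cdot dB$. The process $M-u^{-1}(w)$ is non-negative, and its drift is
$$-f(\xi)-A(u^{-1}(w))\Big(\frac{w_M}{u'(u^{-1}(w))}\Big)^2q(X)\le-f(\xi)-\frac{A_{\min}^3}{A_{\max}^2}\,q(X).$$
Hence $\mathbb E\int_0^\zeta(f(\xi)+q(X))\,dt<\infty$. On $\{\zeta<\infty\}$ the state thus has a finite limit at $\zeta$, which forces $X_\zeta=0$. The strategy is admissible, and $w(X_{\tau_k},M_{\tau_k})\to u(M_\infty)$. Fatou's lemma, applied to $-w\geq0$, gives the inequality. $\square$

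*Proof of Theorem 3.1.* Apply Proposition A.4, and then Lemma A.5 with $w=v$. Uniqueness follows by averaging two strategies, because $f$ is strictly convex and $u$ is concave and strictly increasing. $\square$

Under the optimal strategy, the non-positive variables $v(X_{\tau_k},M_{\tau_k})$ have the same expectation as their limit. They are therefore uniformly integrable, which we use in Subsection A.4.

### A.2 Mean-variance strategies

*Proof of Proposition 4.1.* For $u=-e^{-AM}$, the value function has the form $-e^{-AM+AV(x)}$. Thus $p=\nabla V$ and $R=A$, and the optimal strategy of Theorem 3.1 is deterministic. A deterministic strategy has Gaussian proceeds, so its expected utility is $-\exp(-Am+A\int(f+Aq)\,dt)$. Hence $V=\bar v_A$.

The functional in (7) is convex, and its infimum is attained and positive for $x\ne0$. The substitution $X_t\mapsto\sqrt A\,X_{t/\sqrt A}$ gives (8). $\square$

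**Lemma A.6.** *Let $V\ge0$ be $C^1$ on $\mathbb R^n$, with $V(0)=0$ and $\nabla V$ locally Lipschitz away from zero. If $H(\nabla V)=Aq$ for a constant $A>0$, then $V=\bar v_A$, and all trajectories of $\dot X=-\nabla H(\nabla V(X))$ tend to zero.*

*Proof.* Along any path, $-\frac d{dt}V(X)=\nabla V\cdot\xi\le f(\xi)+Aq(X)$. Hence $V\le\bar v_A$. Along the stated trajectories equality holds, so their cost up to any time is at most $V(x)$. They can therefore be continued forever or until they reach zero. They are admissible, and $\bar v_A\le V$. $\square$

*Proof of Theorem 4.2.* Let $W$ be the integral in (9). It is smooth, vanishes near the origin, and is not identically zero. Put
$$Jx=(y,2z),\qquad T_sx=(sy,s^2z),\qquad \varphi(s)=\Psi'(|T_sx|^2),\qquad d\nu=\frac{ds}{\sqrt{1-s^2}} .$$
Then $\nabla W=\big(2y\int_0^1\varphi\,d\nu,\ 2z\int_0^1s^2\varphi\,d\nu\big)$. The operator $Jx\cdot\nabla$ acts on $\varphi$ as $s\,d/ds$, so
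$$D^2W\,Jx=\Big(2y\int_0^1(\varphi+s\varphi')\,d\nu,\ \ 2z\int_0^1s^2(2\varphi+s\varphi')\,d\nu\Big).$$
The two integrals differ by $\int_0^1\big(s\sqrt{1-s^2}\,\varphi\big)'\,ds=0$. Hence $D^2W\,Jx=\mu(x)\,x$ for a smooth scalar function $\mu$.

Both $D^2W$ and the Jacobian of $D^2W\,Jx$ have the form $\int_0^1s^{-2}\,T_s\,\Xi(T_sx)\,T_s\,d\nu$, with $\Xi$ a smooth compactly supported matrix function. Since $\|T_s\|=s$, both are bounded. It follows that $\mu$ and $|x||\nabla\mu|$ are bounded.

For small $\varepsilon$ we have $D^2V=J^{-1}+O(\varepsilon)$ uniformly, so $\nabla V$ is a diffeomorphism of $\mathbb R^n$. Define $H$ by $H(\nabla V(x))=|x|^2/2$. Since $D^2V\,Jx=(1+\varepsilon\mu)x$,
$$\nabla H(\nabla V(x))=(D^2V)^{-1}x=\frac{Jx}{1+\varepsilon\mu(x)}. \tag{16}$$
Differentiating again gives $D^2H=J^2+O(\varepsilon)$ uniformly. The conjugate $f$ of $H$ is therefore smooth with bounded, uniformly positive definite Hessian, and it satisfies (F1)–(F3).

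Lemma A.6 gives $\bar v=V$. By (16) and Proposition 4.1, the routes are the integral curves of $-Jx$ for every level of risk aversion.

Near the origin, $H(p)=|Jp|^2/2$, which is not rotation invariant. If $f$ were homogeneous, this formula would hold everywhere. Lemma A.6 would then give $W\equiv0$, a contradiction. $\square$

### A.3 A rigidity property of the HJB equation

We use two parametrizations of the level sets of $H$. For a unit vector $e$ and $h>0$, let $\pi(e,h)$ be one of the following.

- *Normal parametrization:* the point of $\{H=h\}$ with outer normal $e$.
- *Polar parametrization:* the point of $\{H=h\}$ on the ray through $e$.

In the first case, $\pi=\nabla f(\xi)$ with $\xi=se$, and $\frac d{ds}H(\nabla f(se))=s\,e^\top D^2f(se)\,e>0$. In both cases, $\pi$ is a smooth diffeomorphism from $S^{n-1}\times(0,\infty)$ onto $\mathbb R^n\setminus\{0\}$. Its $h$-derivative is, respectively,
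$$\pi_h=\frac{D^2f(\xi)\xi}{\xi^\top D^2f(\xi)\xi},\qquad \pi_h=\frac{\pi}{\pi\cdot\nabla H(\pi)} .$$
Using $h\le\pi\cdot\nabla H(\pi)$, and (F3) in the first case, we obtain
$$e\cdot\pi>0,\qquad e\cdot\pi_h>0,\qquad \sup_e\big(|\pi|+h|\pi_h|\big)\to0\ \text{ as }h\to0. \tag{17}$$

By (6), $p=\pi(b,Rq)$ for a locally Lipschitz unit vector field $b$. It equals $a/|a|$ in the normal parametrization and $p/|p|$ in the polar one.

**Proposition A.7.** *Let $n\ge2$, and let $u$ not be CARA. Suppose that, in one of the two parametrizations, $b$ depends only on $x$. Then $b$ is constant on rays, $\nabla\bar v(x)=\pi(b(x),q(x))$, and the direction of $\nabla\bar v$ is constant on rays.*

We assume these hypotheses for the rest of the subsection. Put
$$P(x,\rho):=\pi(b(x),\rho\,q(x)),\qquad\text{so that}\qquad p(x,M)=P(x,R(x,M)).$$
The map $P$ is smooth in $\rho$. Together with its $\rho$-derivatives, it is locally Lipschitz in $x$.

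**Lemma A.8.** *On $\{x\ne0\}$, all $M$-derivatives of $R$ exist and are jointly continuous. They are bounded in $M$, locally uniformly in $x$. The functions $v_M$ and $R$ are $C^1$, and*
$$\nabla_x\log v_M=Rp-p_M,\qquad \nabla_xR=(p_M-Rp)_M. \tag{18}$$

*Proof.* Differentiating $v_x=-v_Mp$ in $M$ gives (18) in distributions.

Let $\gamma'=b(\gamma)$ with $\gamma(0)=x$. Put $r(s,M)=R(\gamma(s),M)$ and $F(s,\rho)=b(\gamma(s))\cdot P(\gamma(s),\rho)$. The same computation, applied to $v(\gamma(s),M)$, shows that $r$ is a weak solution of
$$r_s=\big(F_\rho(s,r)\,r_M-rF(s,r)\big)_M. \tag{19}$$
By (17), this equation is uniformly parabolic on compact $s$-intervals. By Proposition A.4, $r$ is bounded and uniformly Lipschitz, and so are $F_\rho(s,r)$ and $rF(s,r)$.

We apply the interior Schauder estimates (see Lieberman (1996)). The estimate in divergence form bounds a Hölder norm of $r_M$. The estimate in non-divergence form then bounds a Hölder norm of $r_{MM}$. Repeated differentiation in $M$ bounds all higher $M$-derivatives. No $s$-derivative of $F$ is needed, and the bounds are uniform in $M$ and locally uniform in $x$.

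Joint continuity of these derivatives follows from continuity of $R$ by interpolation. The right-hand sides of (18) are therefore continuous, which gives the $C^1$ assertions. $\square$

The second equation in (18) is a vector form of the PDE for the relative trading speed in Schöneborn (2016).

**Lemma A.9.** *For every $x\ne0$, the integral curve of $-b$ from $x$ has the origin as a limit point, and $R(x,\cdot)$ is not constant.*

*Proof.* The concave function $v(\cdot,0)$ has its only maximum at the origin, so its superlevel sets are compact. Along $-b$ it increases at the rate $v_M\,b\cdot p>0$. If the curve stayed away from the origin, it would exist forever and this rate would be bounded away from zero. That contradicts $v<0$.

Suppose that $R(x,\cdot)\equiv A_0$. We apply backward uniqueness to (19), by the logarithmic convexity method of Agmon and Nirenberg (1967). On a compact interval $[s_0,0]$, put
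$$g=\frac{r-A_0}{\cosh M},\qquad \kappa=F_\rho(s,r),\qquad \mathcal Lg=(\kappa g_M)_M .$$
Then $g_s=\mathcal Lg+j$ with $|j|\le C(|g|+|g_M|)$. The coefficient $\kappa$ is uniformly Lipschitz and bounded away from zero.

As long as $g(s,\cdot)\ne0$, put $Q=\int\kappa g_M^2\,dM/\|g\|^2$, with norms in $L^2(\mathbb R)$. Since $\mathcal Lg+Qg$ is orthogonal to $g$,
$$Q'=\frac{\int\kappa_sg_M^2\,dM-2\|\mathcal Lg+Qg\|^2-2\langle \mathcal Lg+Qg,j\rangle}{\|g\|^2}\le C(1+Q).$$
Also $(\log\|g\|^2)'\ge-C(1+Q)$. So a non-zero $g$ cannot vanish at a later time. As $g(0,\cdot)=0$, we get $g\equiv0$.

Thus $v(\gamma(s),\cdot)$ is a multiple of $e^{-A_0M}$ along the whole curve towards the origin. By continuity of $v$, so is $u$. This contradicts the hypothesis. $\square$

We will use the following consequence twice.

> $(*)$ For fixed $x$, a continuous identity in $(R,R_M,R_{MM})$ that holds where $R_M\ne0$ holds for all $M$.

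Indeed, the identity holds on the closure of $\{R_M\neq0\}$, which is non-empty. On each complementary interval the triple is constant, and it equals its value at an endpoint.

For vectors $y,z$, let $(y\wedge z)_{ij}=y_iz_j-y_jz_i$. Let $\mathcal D$ be the set of points at which $b$ is differentiable, which has full measure. Define
$$G:=P_\rho\wedge P_{\rho\rho},\qquad \Omega_{ij}:=\partial_{x_i}P_j-\partial_{x_j}P_i\quad(x\in\mathcal D).$$
Both are smooth in $\rho$, and $G$ is jointly continuous.

**Lemma A.10.** *For $x\in\mathcal D$ and all $M$,*
$$\Omega(x,R)=R_M^2\,G(x,R). \tag{20}$$
*If $R(x_0,\cdot)$ takes a value $\rho_0$ once with positive derivative and once with negative derivative, then $G(x_0,\rho_0)=0$.*

*Proof.* For $x\in\mathcal D$, the gradient $v_x=-v_Mp$ is differentiable at $x$, so its Jacobian is symmetric. By the first equation in (18), this means
$$\Omega+\nabla_xR\wedge P_\rho+p\wedge p_M=0 .$$
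We have $p\wedge p_M=R_M\,P\wedge P_\rho$. The second equation in (18) reads
$$\nabla_xR=R_M^2P_{\rho\rho}+(R_{MM}-RR_M)P_\rho-R_MP .$$
Substitution gives (20).

For the second assertion, suppose that $G(x_0,\rho_0)\ne0$. On a product neighbourhood of $(x_0,\rho_0)$, the equation $R(x,M)=\rho$ has two $C^1$ solutions $M=\mu_\pm(x,\rho)$. They are smooth in $\rho$, and the slopes $\beta_\pm:=R_M(x,\mu_\pm)=1/\partial_\rho\mu_\pm$ have opposite signs.

By (20) and continuity, $\beta_+^2=\beta_-^2$, so $\beta_-=-\beta_+$. Hence $\mu_++\mu_-$ does not depend on $\rho$. On the other hand, (18) gives
$$\nabla_x\mu_\pm=-\nabla_xR/\beta_\pm=\partial_\rho(\rho P-\beta_\pm P_\rho).$$
Adding the two equations shows that $\partial_\rho(\rho P)$ does not depend on $\rho$. Thus $2P_\rho+\rho P_{\rho\rho}=0$, which forces $G=0$, a contradiction. $\square$

**Lemma A.11.** *Let $\bar A:=\limsup_{M\to\infty}\frac1M\int_0^MA(k)\,dk$. Then $\Omega(x,\bar A)=\Omega_\rho(x,\bar A)=0$ for all $x\in\mathcal D$.*

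*Proof.* Fix $x\in\mathcal D$. By Lemma A.1, $\log(v_M/u')$ is bounded in $M$. Hence $\int_0^M(R(x,k)-A(k))\,dk$ is bounded, and
$$R_-:=\liminf_{M\to\infty}R(x,M)\ \le\ \bar A\ \le\ \limsup_{M\to\infty}R(x,M)=:R_+ .$$

Suppose first that $R_-<R_+$. Every regular value in $(R_-,R_+)$ is crossed both upwards and downwards. Lemma A.10 shows that $G(x,\cdot)$, and hence $\Omega(x,\cdot)$, vanishes at these values. They are dense by Sard's theorem. So $\Omega(x,\cdot)$ and its derivative vanish on $[R_-,R_+]$.

Suppose now that $R(x,M)\to\bar A$. Since the higher derivatives are bounded, $R_M$ and $R_{MM}$ tend to zero. Equation (20) gives $\Omega(x,\bar A)=0$. Differentiate (20) in $M$ and divide by $R_M$ to get
$$\Omega_\rho(x,R)=2R_{MM}\,G(x,R)+R_M^2\,G_\rho(x,R).$$
By $(*)$, this holds for all $M$. Letting $M\to\infty$ gives $\Omega_\rho(x,\bar A)=0$. $\square$

*Proof of Proposition A.7.* By Lemma A.11, the locally Lipschitz fields $P(\cdot,\bar A)$ and $P_\rho(\cdot,\bar A)$ are curl-free away from the origin. By (17), both tend to zero at the origin. For $n=2$, their circulations around the origin therefore vanish. So for every $n\geq 2$ there are $V,U\in C^1(\mathbb R^n)$, vanishing at zero, with
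$$\nabla V=\pi(b,h),\qquad \nabla U=2h\,\pi_h(b,h),\qquad h=\bar A\,q(x).$$
The function $V$ decreases along $-b$ by (17), so $V\ge0$ by Lemma A.9. Since $H(\nabla V)=\bar Aq$, Lemma A.6 gives $V=\bar v_{\bar A}$.

Consider $\Theta:=x\cdot\nabla V-V-U$. It is continuous, vanishes at the origin, and is locally Lipschitz elsewhere. On $\mathcal D$, symmetry of $D^2V$ and the chain rule give
$$\nabla\Theta=(x\cdot\nabla)\,\pi(b,h)-2h\,\pi_h(b,h)=D_e\pi(b,h)\big[(x\cdot\nabla)b\big]. \tag{21}$$
The right-hand side is tangent to the level set $\{H=h\}$. Hence $\nabla H(\nabla V)\cdot\nabla\Theta=0$ almost everywhere.

The flow of $-\nabla H(\nabla V)$ is locally bi-Lipschitz away from zero. By Fubini's theorem and continuity, $\Theta$ is constant on each of its trajectories. These tend to the origin by Lemma A.6, so $\Theta\equiv0$. Since $D_e\pi$ is injective, (21) gives $(x\cdot\nabla)b=0$ almost everywhere. Thus $b$ is constant on rays.

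By (8), it follows that $P(x,\rho)=\nabla\bar v(\sqrt\rho\,x)$ for all $\rho>0$. This is a gradient in $x$, so $\Omega\equiv0$. Now (20), $(*)$ and continuity in $x$ give $G(x,R(x,0))=0$ for all $x\ne0$. Equivalently,
$$(\pi_h\wedge\pi_{hh})\big(b(x),\,R(x,0)\,q(x)\big)=0 .$$
Along a ray, $b(x)$ is constant, while the continuous function $R(x,0)\,q(x)$ takes every positive value. So the non-zero vector $\pi_h(b(x),\cdot)$ has constant direction. Since $\pi(b(x),0+)=0$, the curve $\pi(b(x),\cdot)$ is itself a ray. This proves the last assertion. $\square$

### A.4 The two classifications

We need a familiar fact about homothetic functions.

**Lemma A.12.** *Let $n\ge2$, and let $g$ be convex with $g(0)=0$. Suppose that, away from zero, $g$ is positive and has a locally Lipschitz gradient whose direction is constant on rays. Then $g=\psi(N)$ for a gauge $N$, with $\psi$ continuously differentiable and $\psi'>0$ on $(0,\infty)$.*

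*Proof.* The set $\{g=1\}$ is a connected $C^1$ hypersurface. For each $s>0$, the gradient of $x\mapsto g(sx)$ is normal to it. So this function has a constant value $\psi(s)$ there. Take for $N$ the Minkowski functional of $\{g\le1\}$. $\square$

*Proof of Theorem 5.2.* $1\Rightarrow2$. The convex set $\{y:v(y,M)\ge v(x,M)\}$ is independent of $M$, and its outer normal at $x\neq0$ is $p/|p|$. Apply Proposition A.7 in the polar parametrization, and then Lemma A.12.

$2\Rightarrow3$. Evaluating $H(\nabla\bar v)=q$ at $sx/N(x)$ gives
$$H\big(\psi'(s)\nabla N(x)\big)=\frac{s^2}{2}\,\frac{|x|^2}{N(x)^2}.$$
So $\psi'$ is an increasing bijection of $(0,\infty)$. Equation (10) holds with $H_1(\psi'(s))=s^2/2$ and $H_1(0)=0$.

$3\Rightarrow(11)$. Here $u$ may be CARA. By (10), $H_1$ is a positive multiple of the restriction of $H$ to a ray. The conjugate of $H_1(|\cdot|)$ therefore satisfies (F1)–(F3) for $n=1$, and Theorem 3.1 applies to $v^1$.

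Put $w(x,M)=v^1(N(x),M)$. Then $-w_x/w_M=\lambda\nabla N$, where $\lambda>0$ and $H_1(\lambda)=\frac12N^2(-w_{MM}/w_M)$. By (10), $\sup_\xi L^\xi w=0$. Lemma A.5 gives $w\le v$.

For the converse, follow the optimal strategy from $(x,m)$ and put $Y_t=\min\{N(X_t),N(x)\}$. When $N(X_t)<N(x)$, the drift of $v^1(Y_t,M_t)$ is $L^{\xi_t}w\le0$. At almost every other time, $\dot Y_t=0$ and the drift is $q\,v^1_{MM}-f\,v^1_M\le0$. Hence
$$w(x,m)\ge\mathbb E\,v^1(Y_{\tau_k},M_{\tau_k}).$$
Since $Y$ is bounded, $|v^1(Y,M)|\le C|u(M)|\le C|v(X,M)|$. By the uniform integrability noted at the end of Subsection A.1, the expectation converges to $\mathbb E\,u(M_\infty)=v(x,m)$. Thus $w=v$.

The CARA case of this identity shows that $\bar v$ is a function of $N$. So both $p(x,M)$ and $\nabla\bar v(\sqrt R\,x)$ are positive multiples of $\nabla N(x)$. Both lie on $\{H=Rq\}$, and hence they coincide. This proves (11).

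Finally, (11) implies statement 1, because $v^1(\cdot,M)$ is strictly decreasing on $[0,\infty)$. $\square$

*Proof of Theorem 5.1.* $2\Rightarrow1$. The route is the maximal integral curve from $x$ of the locally Lipschitz field $-a/|a|$.

$1\Rightarrow2$. Let $\gamma$ be the deterministic route from $(x,m)$. Along the optimal strategy,
$$\frac{a}{|a|}(X_t,M_t)=-\gamma'(s_t),\qquad s_t=\int_0^t|\xi_r|\,dr .$$
For small $t$, Proposition A.4 gives $|X_t-x|\le s_t\le Ct$. On $[0,t]$, the process $M$ has bounded drift and volatility bounded away from zero. It therefore hits any prescribed level $M'$ before time $t$ with positive probability. Letting $t\to0$ gives $(a/|a|)(x,M')=-\gamma'(0)$.

This argument applies to each $x$ separately. The set of $x$ at which the direction of $a(x,\cdot)$ is non-constant is open. The last assertion of the theorem will therefore follow from the equivalences.

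$3\Rightarrow2$. The CARA case is Proposition 4.1. If $f$ is homogeneous, the substitution $X_t\mapsto sX_{\theta t}$ with $\theta=s^{(1-\alpha)/(1+\alpha)}$ shows that $\bar v$ is homogeneous, as in Schöneborn (2016, Lemma A.7). If $f$ is rotation invariant, so is $\bar v$. In both cases $\bar v$ is a function of a gauge, and the direction of $\nabla H$ is constant on rays. Hence the direction of $\bar a$ is constant on rays. By (11), $a(x,M)$ is a positive multiple of $\bar a(x)$.

$2\Rightarrow3$. Suppose that $u$ is not CARA, and apply Proposition A.7 in the normal parametrization. By Lemma A.12, $\bar v=\psi(N)$.

The ray through $\nabla\bar v(x)$ is $\pi(b(x),\cdot)$, and on it $\nabla H$ has the constant direction $b(x)$. Every ray arises in this way, because every direction is an outer normal of $\{\bar v\le1\}$. Lemma A.12 therefore also gives $H=\chi(N_H)$ for a gauge $N_H$. The equation $H(\nabla\bar v)=q$ becomes
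$$\psi'\big(sN(e)\big)\,N_H(\nabla N(e))=\chi^{-1}(s^2/2)\qquad(s>0,\ |e|=1). \tag{22}$$

If $N$ is constant on the unit sphere, then $\nabla N(e)$ is a fixed multiple of $e$. By (22), $N_H$ is constant on the unit sphere too. So $H$ and $f$ are rotation invariant, and $f$ is variance-based.

Otherwise, the ratios $c=N(e)/N(e')$ fill a neighbourhood of $1$. By (22), $\psi'(cs)/\psi'(s)$ is independent of $s$ for these $c$, and by iteration for all $c>0$. Hence $\psi'/\psi'(1)$ is continuous and multiplicative, so it is a power. By (22), $\chi$ is a multiple of a power. Thus $H$ is homogeneous, and so is $f$, with degree greater than one by (F1). $\square$

*Proof of Proposition 5.4.* In the variable $z=S^{1/2}p$,
$$H=z^\top Qz\,(1+\varepsilon|z|),\qquad Q=S^{1/2}\Sigma S^{1/2}.$$
The matrix $Q^2$ is similar to $\frac14\Lambda^{-1}\Sigma$, so $Q$ has condition number at most $13$. For $y\perp z$, Wielandt's inequality (see Horn and Johnson (2013)) gives
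$$(z^\top Qy)^2\le\Big(\frac{13-1}{13+1}\Big)^2(z^\top Qz)(y^\top Qy)\le\frac34\,(z^\top Qz)(y^\top Qy).$$
At a unit vector $z$, the second derivative of $|z|\,z^\top Qz$ in the direction $tz+y$ equals
$$6t^2\,z^\top Qz+8t\,z^\top Qy+2\,y^\top Qy+|y|^2\,z^\top Qz .$$
By the preceding inequality, this is non-negative. So $H$ is $C^2$ on $\mathbb R^n$, smooth away from zero, and has uniformly positive definite Hessian. This gives (F1)–(F3) for $f$.

Substituting $\nabla N(x)=S^{-1}x/N(x)$ into (12) gives (10). The function $H$ is not homogeneous, so neither is $f$. If $f$ is variance-based, then so is its quadratic part $\xi^\top\Lambda\xi$ at the origin, and $\Lambda$ is a multiple of $\Sigma$. $\square$
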